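\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Tight Conditional Lower Bound for Testing Stable Nash Equilibria in the Gale-Shapley Game with Truthful Men}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game induced by the men-proposing Gale-Shapley algorithm on $n$ men and $n$ women with complete lists. Given true lists $P$, stated lists $Q$ form a $P$-stable Nash equilibrium if no woman can permute her list so that she gains and the outcome is stable for $P$. Gupta, Iwama and Miyazaki test this condition in $O(n^4)$ time. How far can their bound be improved? For truthful men we give an $O(n^3)$ algorithm and a matching conditional lower bound. An $O(n^{3-\varepsilon})$ algorithm would decide satisfiability of polynomial-size nondeterministic branching programs on $N$ variables, and hence of polynomial-size formulas, in time $2^{(1-\varepsilon/4)N}N^{O(1)}$. It would also refute the $\forall\forall\exists$ Orthogonal Vectors hypothesis. The lower bound holds even if $P$ and $Q$ yield the same matching and no entry of a stated list is more than one position away from its true place.
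\end{abstract}

\section{Introduction}

In the \emph{stable marriage problem} \cite{GS62}, each of $n$ men and $n$ women ranks the members of the other side. We seek a matching in which no man and woman would both rather have each other than their partners. The men-proposing Gale-Shapley algorithm (GS-M) finds one in $O(n^2)$ time, which is linear in the size of the lists. When the lists are submitted by the agents themselves, GS-M defines a game. Truth-telling is a dominant strategy for every man \cite{DF81}, but a woman may gain by permuting her list \cite{TST01}.

Gupta, Iwama and Miyazaki \cite{GIM15} pointed out that such a gain is insecure if the new matching has a blocking pair under the true lists $P$. They call stated lists $Q$ a \emph{$P$-stable Nash equilibrium} if no woman has a profitable deviation with a $P$-stable outcome. They test this in two stages. The first finds all the partners that each woman can attain. The second checks one matching for each of these at most $n^2$ possibilities. The total time is $O(n^4)$, the square of the input size.

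One may hope for a linear-time test, since the rotations that describe all stable matchings of an instance can be found in $O(n^2)$ time \cite{GI89}. Figure~\ref{fig} shows what stands in the way. Only woman $e$ misreports, and both $P$ and $Q$ match $1,\dots,7$ to $a,\dots,g$, in this order. Only $a$ receives two proposals, so only she can change the outcome. Suppose that she submits $(2,7,1,\dots)$. Then men $1,2$ exchange partners. On his way man $1$ proposes to $c$, which makes men $3,4$ exchange partners. Man $3$ in turn proposes to $f$, which does the same to men $5,6$. The outcome is $P$-stable, so $Q$ is not an equilibrium.

Now move $f$ to the end of man $3$'s list. Woman $a$ still obtains man $2$, but the last exchange does not happen, and $(2,e)$ is a $P$-blocking pair. This time $Q$ is a $P$-stable Nash equilibrium. Thus the safety of a manipulation depends on whether one exchange can be \emph{reached} from another.

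\begin{figure}[ht]
\[
\begin{array}{|c|l|c|l|l|}
\hline
\text{Men}&P(M)=Q(M)&\text{Women}&P(W)&Q(W)\\ \hline
1&\underline a\ \ c\ \ b&a&2\ \ \underline1\ \ 7&2\ \ \underline1\ \ 7\\
2&\underline b\ \ e\ \ a&b&1\ \ \underline2&1\ \ \underline2\\
3&\underline c\ \ f\ \ d&c&4\ \ 1\ \ \underline3&4\ \ 1\ \ \underline3\\
4&\underline d\ \ c&d&3\ \ \underline4&3\ \ \underline4\\
5&\underline e\ \ f&e&6\ \ 2\ \ \underline5&6\ \ \underline5\ \ 2\\
6&\underline f\ \ e&f&5\ \ 3\ \ \underline6&5\ \ 3\ \ \underline6\\
7&a\ \ \underline g&g&\underline7&\underline7\\ \hline
\end{array}
\]
\caption{A manipulation by $a$ that triggers three exchanges. The outcome of GS-M is underlined. Omitted entries follow in any order, the same in $P$ and $Q$.}
\label{fig}
\end{figure}

\paragraph{Our Contributions:}
We show that a market of size $n$ can hold $\Theta(n)$ different acyclic graphs, each of size $\Theta(n)$, in such a way that every source of every graph corresponds to a profitable manipulation. The manipulation is $P$-stable exactly when the set reachable from the source passes a prescribed test (Theorem~\ref{thm:embed}). In particular, there can be $\Omega(n^2)$ different profitable outcomes, with any chosen subset of them $P$-stable (Corollary~\ref{cor}). These two results are unconditional.

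Our main result, Theorem~\ref{thm:lower}, is that an $O(n^{3-\varepsilon})$ test would have two consequences. It would beat exhaustive search by an exponential factor for satisfiability of polynomial-size nondeterministic branching programs. It would also refute the $\forall\forall\exists$-OV hypothesis of Bringmann and Chaudhury \cite{BC19}. So the exponent cannot go below $3$ as long as \emph{either} of these two problems is hard. In our instances the men are truthful, the women only swap disjoint pairs of adjacent entries, and the misreports do not change the matching. The relevant manipulations are known in advance, so the difficulty comes entirely from the stability requirement of \cite{GIM15}.

We match the lower bound with an $O(n^3)$ algorithm for truthful men and arbitrary stated lists of the women (Theorem~\ref{thm:upper}). If the men may also misreport, the lower bound still applies, but we do not prove a matching upper bound.

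\paragraph{Related Work:}
Teo, Sethuraman and Tan \cite{TST01} compute a woman's best permutation in polynomial time, and Vaish and Garg \cite{VG17} show that its outcome is stable when everyone else is truthful. The case $Q\ne P$ is the subject of \cite{GIM15}; the conference version calls the notion \emph{total stability}. Deng, Shen and Tang \cite{DST15} prove NP-hardness results for coalitions of women.

Gonczarowski, Nisan, Ostrovsky and Rosenbaum \cite{GNOR} show that verifying stability takes $\Omega(n^2)$ queries. Moeller, Paturi and Schneider \cite{MPS16} give conditional quadratic lower bounds for succinctly described preferences. Neither bound exceeds the size of explicit lists, and we know of no earlier lower bound above $n^2$ for the present problem.

Branching programs were proposed as a source of hardness by Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW16}. We do not assume the Strong Exponential Time Hypothesis for clauses of fixed width, whose refutation has been reported. An exponential improvement on exhaustive search remains open even for CNF formulas of unbounded width \cite{MIT26}, which are a special case of branching programs.

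Our proofs use several known ideas. The basic market is the doubling family of Irving and Leather \cite{IL86}. Forcing one rotation to precede another through an extra pair comes from the realization of posets by stable marriage instances \cite{IL86,GILS87}. Describing a nearby instance by extra precedence constraints appears in \cite{GMRV22}. Section~\ref{sec:lower} uses convexity in the manner of Behrend \cite{B46}, and registers that must be restored, as in catalytic computation \cite{BCKLS14}. Our algorithm combines the enumeration of a woman's stable partners \cite{MW71,KMP90} with the suitor graph of Kobayashi and Matsui \cite{KM10}.

\section{Preliminaries}

We follow the notation of \cite{GIM15}. A \emph{strategy} $Q$ assigns a complete, strict list $Q(x)$ to each person $x$. A pair \emph{$Q$-blocks} a perfect matching $\mu$ if each member $x$ prefers the other, in $Q(x)$, to the partner $\mu[x]$. A matching with no such pair is \emph{$Q$-stable}. The family $\mathcal Q_w$ consists of the strategies that agree with $Q$ except possibly in the list of woman $w$. The list $Q(x,y;w)$ is $Q(w)$ with $x$ moved to the first place and $y$ to the second.

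Throughout, the men's lists are the same in all strategies under discussion. We write $\mu\succeq\nu$ if every man likes $\mu$ at least as much as $\nu$. The outcome $\mu_Q$ of GS-M is $Q$-stable, and $\mu_Q\succeq\nu$ for every $Q$-stable $\nu$ \cite{GS62}. We also use the \emph{opposition property} \cite[Theorem 1.3.1]{GI89}: if $m$ and $w$ are partners in one $Q$-stable matching, then there is no $Q$-stable matching in which both have strictly better partners.

Let $P$ be the true strategy. A strategy $Q'\in\mathcal Q_w$ is a \emph{manipulation} of $w$ if she prefers $\mu_{Q'}[w]$ to $\mu_Q[w]$ in $P(w)$. It is a \emph{$P$-stable manipulation} if, in addition, $\mu_{Q'}$ is $P$-stable. We study the following problem on a word RAM.

\begin{description}
\item[Problem:] Given $P$ and $Q$, decide whether $Q$ is a $P$-stable Nash equilibrium, that is, whether no woman has a $P$-stable manipulation.
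\end{description}

The men are \emph{truthful} if $Q(m)=P(m)$ for every man $m$. We call $(P,Q)$ \emph{almost truthful} if the men are truthful, $\mu_Q=\mu_P$, and each $Q(w)$ arises from $P(w)$ by swapping disjoint pairs of adjacent entries.

Part (b) of the next lemma is the uniqueness lemma of \cite{GIM15}. We include its short proof.

\begin{lemma}\label{lem:basic}
Let $R$ and $R'$ be strategies that differ only in the list of a woman $w$.
\begin{enumerate}
\item[(a)] If $\mu$ is $R$-stable, $\mu'$ is $R'$-stable, $\mu[w]=\mu'[w]$ and $\mu'\succeq\mu$, then $\mu'$ is $R$-stable.
\item[(b)] If $\mu_R[w]=\mu_{R'}[w]$, then $\mu_R=\mu_{R'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A pair that $R$-blocks $\mu'$ must have the form $(x,w)$. In $\mu$, man $x$ is no better off and $w$ has the same partner. So the pair would $R$-block $\mu$ too.

(b) Obtain $R^*$ from $R$ by moving $\mu_R[w]$ to the top of $w$'s list. He was already the best of her proposers, so the execution of GS-M is unchanged. The matching $\mu_{R'}$ is $R^*$-stable, because $w$ has her first choice in it. Hence $\mu_R=\mu_{R^*}\succeq\mu_{R'}$. The reverse relation follows by symmetry.
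\end{proof}

\section{Encoding reachability}

A \emph{reachability system} consists of an acyclic digraph $(V,A)$, a nonempty set $S\subseteq V$ of \emph{sources}, subsets $A_1,\dots,A_T\subseteq A$ with $T\ge1$, and a set $F\subseteq V\times V$ of \emph{test arcs}. Its \emph{size} is $h=\max\{|V|+|A|+|F|,\,T\}$. We call the arcs of $A$ \emph{ordinary}, and those that lie in every $A_t$ \emph{permanent}.

Let $X(s,t)$ be the set of vertices reachable from a source $s$ along $A_t$, including $s$. The pair $(s,t)$ is \emph{good} if every test arc with its tail in $X(s,t)$ also has its head in $X(s,t)$.

\begin{theorem}\label{thm:embed}
From a reachability system of size $h$ one can construct, in $O(h^2)$ time, an almost truthful instance $(P,Q)$ with $n=O(h)$ such that $Q$ is a $P$-stable Nash equilibrium if and only if there is no good pair.

Moreover, there are pairwise different matchings $\nu_{s,t}$, for $s\in S$ and $1\le t\le T$, each the outcome of a manipulation, such that $\nu_{s,t}$ is $P$-stable if and only if $(s,t)$ is good.
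\end{theorem}

\begin{proof}
Each vertex will be represented by many exchanges, at least one for every $t$, and each arc by as many man--woman pairs. The market has only $O(h^2)$ pairs, and no pair can play two roles. We first modify the graph so that the roles are easy to keep apart.

\medskip\noindent\textbf{The graph.} We apply four steps.
\begin{enumerate}
\item For each test arc $(u,v)$, add two new vertices $u',v'$ and permanent arcs $(u,u')$ and $(v,v')$. Replace the test arc by $(u',v')$.
\item Add a vertex $f$ with a permanent arc to the head of every test arc.
\item Using binary trees of permanent arcs, make every vertex have at most two outgoing ordinary arcs. Then subdivide every ordinary arc. Both halves belong to the same sets $A_t$ as the arc they replace.
\item For each $s\in S$, add a vertex $\hat s$, a permanent arc $(\hat s,s)$, and an arc $(\hat s,f)$ of a third kind, called \emph{delayed}.
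\end{enumerate}
The graph has size $O(h)$. It is acyclic even with all three kinds of arcs, since test arcs end in sinks and delayed arcs start at vertices that no arc enters. No ordinary arc enters $f$. Hence $(\hat s,t)$ is good in the new graph if and only if $(s,t)$ was good in the old one.

Divide the vertices into five \emph{classes}. Class $U$ consists of the vertices $\hat s$. Class $Z$ consists of $f$ and the heads of the test arcs. Classes $V_1$ and $V_2$ consist of the subdivision vertices on the first and on the second arc out of a vertex, respectively. Class $V_0$ contains the rest. Then
\begin{equation}\label{eq:classes}
\text{every vertex and its out-neighbours lie in pairwise different classes.}
\end{equation}

Let $L$ be the least power of two that is at least $T$ and at least the size of every class. Pad $U$ to size $L$ with copies of one vertex $\hat s$, each with the same two outgoing arcs. Pad the other classes to size $L$ with isolated vertices. Put $A_t=A_T$ for $T<t<2L$. This preserves \eqref{eq:classes} and the existence or absence of a good pair. Name the vertices of class $c$ as $(c,x)$, where $x$ runs over the \emph{even} numbers in $\{0,\dots,2L-1\}$.

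\medskip\noindent\textbf{The persons.}
For each class $c$ and \emph{every} $x\in\{0,\dots,2L-1\}$, there is a man $m(c,x)$ and a woman $w(c,x)$. These persons are \emph{regular}. For a vertex $v=(c,x)$ we write $m_v=m(c,x)$. For each woman $w$ of class $U$ there is also a dummy man $d_w$ and a dummy woman $e_w$. Thus $n=12L=O(h)$.

Let $\oplus$ denote bitwise exclusive or. For $0\le p<2L$, let $\pi_p$ match every $m(c,x)$ to $w(c,x\oplus p)$. Two persons matched by $\pi_p$ are \emph{partners of level $p$}. The matchings $\pi_p$ are pairwise disjoint.

For $p\ge1$, the union of $\pi_{p-1}$ and $\pi_p$ splits into cycles of length four, which we call the \emph{switches of level $p$}. The two men of such a switch have labels $x$ and $x\oplus p\oplus(p-1)$. Since $p\oplus(p-1)$ is odd, exactly one of them is $m_v$ for a vertex $v$. We denote that switch by $[v,p]$.

For each $p\ge1$, and each arc $(u,v)$ that lies in $A_p$, is a test arc, or is delayed, we call the pair
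\[
(m_u,\ \pi_{p-1}[m_v])
\]
a \emph{link of level $p$}. Its man belongs to $[u,p]$. Its woman belongs to $[v,p]$, and also to $[v,p-1]$ if $p\ge2$. By \eqref{eq:classes}, a link joins different classes, so it lies in none of the matchings $\pi_0,\pi_1,\dots$. All links are different pairs: the man determines $u$, the class of the woman then determines the arc, and her label determines $p$.

\medskip\noindent\textbf{The lists.}
A regular man lists his partners by increasing level. If he is in a link of level $p$, he inserts its woman between his partners of levels $p-1$ and $p$.

A regular woman lists her partners by decreasing level. For $i\ge1$, her \emph{gap $i$} is the space between her partners of levels $i$ and $i-1$. Her gap $0$ follows her partner of level $0$. If she is in a link of level $p$, she puts its man in gap $p-\delta$, where the \emph{delay} $\delta$ is given by the following table.
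\[
\begin{array}{c|ccc}
&\text{ordinary}&\text{delayed}&\text{test}\\ \hline
P&0&1&0\\
Q&0&1&1
\end{array}
\]
The list of $d_w$ starts with $w,e_w$, and that of $e_w$ starts with $d_w$. Every list is completed by appending the remaining persons.

The order of inserted persons is arbitrary, with one exception. Since the test arcs have different heads, a woman is in at most one test link of each level $p$. In $P$ its man comes last in gap $p$. We obtain $Q$ from $P$ by swapping each such man with the partner of level $p-1$, who follows him. These swaps are disjoint, and they agree with the table. All lists can be written down in $O(h^2)$ time.

\medskip
For $R\in\{P,Q\}$, we say that one switch \emph{requires} another in the following cases.
\begin{enumerate}
\item[(R1)] A switch of level $p\ge2$ requires each switch of level $p-1$ with which it shares a person.
\item[(R2)] If an arc $(u,v)$ has a link of level $p$, with delay $\delta$ in $R$ and $p-\delta\ge1$, then $[u,p]$ requires $[v,p-\delta]$. We call such a link \emph{effective}.
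\end{enumerate}
This relation is acyclic, because each requirement either lowers the level or follows an arc of the graph within one level. A set $C$ of switches is \emph{$R$-closed} if it contains everything that its members require.

Let $C$ be closed under (R1). The switches of $C$ that contain a regular person $x$ have levels $1,\dots,\ell(x)$ for some $\ell(x)\ge0$. Partners of level $p$ share their switches of levels $p$ and $p+1$, whenever these exist. So if one of them has $\ell=p$, then so has the other. We may therefore define a matching $\mu^C$ that gives each regular person $x$ the partner of level $\ell(x)$ and matches each $d_w$ to $e_w$. Different sets $C$ give different matchings.

\begin{lemma}\label{lem:stable}
For $R\in\{P,Q\}$, the $R$-stable matchings are exactly the matchings $\mu^C$ for which $C$ is $R$-closed.
\end{lemma}

\begin{proof}
Let $C$ be $R$-closed. A dummy man $d_w$ prefers only $w$ to his partner, and she ranks him below her partners of all levels. Suppose that a regular man $m$ prefers a woman $w$ to $\mu^C[m]$. If they are partners of level $p<\ell(m)$, then their common switch of level $p+1$ is in $C$, so $\ell(w)>p$. Otherwise they form a link of level $p\le\ell(m)$, and (R2) gives $\ell(w)\ge p-\delta$. In both cases $w$ prefers $\mu^C[w]$ to $m$. Hence $\mu^C$ is $R$-stable.

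Conversely, let $\mu$ be $R$-stable. Suppose that it matches a regular man $m$ to a woman $w$ who is not his partner of any level. If $(m,w)$ is not an effective link, then both are strictly better off in $\mu^\emptyset$. If it is an effective link, through which $[u,p]$ requires $[v,p-\delta]$, let $C$ be the smallest $R$-closed set containing $[v,p-\delta]$. By acyclicity $[u,p]\notin C$, so both are strictly better off in $\mu^C$. Either case contradicts the opposition property.

Thus every regular person $x$ is matched in $\mu$ to a partner of some level $\ell(x)$. The dummies are matched among themselves, and stability forces the pairs $(d_w,e_w)$.

Consider $(m,w)\in\pi_p$. Clearly $\ell(m)=p$ if and only if $\ell(w)=p$. If $\ell(m)>p$, then $\ell(w)>p$, since otherwise the pair blocks. There are as many men as women with $\ell>p$, so the converse implication holds as well. Applying this to $\pi_{p-1}$ and $\pi_p$, we see that the condition $\ell\ge p$ holds for all four persons of a switch of level $p$, or for none.

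Let $C$ be the set of switches for which it holds. Then $C$ is closed under (R1), and $\mu=\mu^C$. If (R2) failed for a link $(m,w)$, we would have $\ell(m)\ge p$ and $\ell(w)<p-\delta$, and the link would block $\mu$.
\end{proof}

In particular $\mu_P=\mu_Q=\mu^\emptyset$, so the instance is almost truthful. We turn to manipulations. For $u\in U$ and $p\ge1$, let $C(u,p)$ be the smallest $Q$-closed set containing $[u,p]$.

\begin{lemma}\label{lem:manip}
A woman outside class $U$ cannot change the outcome of $Q$. If $u\in U$, $w$ is a woman of $[u,p]$, and $m$ is her partner of level $p$, then the list $Q(m,d_w;w)$ yields the matching $\mu^{C(u,p)}$.
\end{lemma}

\begin{proof}
When GS-M runs on $Q$, each regular man proposes only to his partner of level $0$, and each $d_w$ proposes to $w$ and $e_w$. A woman outside class $U$ receives one proposal, so her list is never consulted.

For the second statement, let $Q'$ be the new strategy, $\mu'=\mu_{Q'}$ and $\mu=\mu^{C(u,p)}$. The set $C(u,p)$ has no switch above level $p$, so $\mu[w]=m$. Since $\mu$ is $Q$-stable and gives $w$ her first choice in $Q'$, it is $Q'$-stable. Hence $\mu'\succeq\mu$.

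It follows that $\mu'$ matches every regular man to a regular woman, so $\mu'[w]\ne d_w$. But $d_w$ ranks $w$ first, and she ranks only $m$ above him. Therefore $\mu'[w]=m$. By Lemma~\ref{lem:basic}(a), $\mu'$ is $Q$-stable. So $\mu'=\mu^{C'}$ for a $Q$-closed set $C'$ that contains $[u,p]$. Then $C'\supseteq C(u,p)$, which gives $\mu\succeq\mu'$. Thus $\mu'=\mu$.
\end{proof}

\begin{lemma}\label{lem:good}
The set $C(u,p)$ is $P$-closed if and only if $(u,p)$ is good.
\end{lemma}

\begin{proof}
The only requirements of $P$ that are absent in $Q$ come from test arcs $(y,z)$. They say that $[y,i]$ requires $[z,i]$, for each level $i$. For $i>p$ they hold vacuously.

Let $1\le i<p$. The delayed arc puts $[f,p-1]$ in $C(u,p)$. The permanent paths from $f$ then put $[z,p-1]$ in it, and (R1) puts $[z,i]$ in it. So the requirements of level $i$ hold too.

Finally, in $Q$ the only requirements that stay within level $p$ are those of the arcs of $A_p$. Hence $[v,p]\in C(u,p)$ if and only if $v\in X(u,p)$. So the requirements of level $p$ hold exactly when $(u,p)$ is good.
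\end{proof}

We can now finish the proof. Put $\nu_{s,t}=\mu^{C(\hat s,t)}$. Women prefer higher levels, so this is the outcome of a manipulation by Lemma~\ref{lem:manip}. By Lemmas~\ref{lem:stable} and~\ref{lem:good}, it is $P$-stable if and only if $(s,t)$ is good. These matchings are pairwise different, because $t$ is the highest level in $C(\hat s,t)$, and $[\hat s,t]$ is its only switch of class $U$ on that level.

It remains to show that any $P$-stable manipulation $Q'$ gives a good pair. The manipulator $w$ belongs to class $U$. By Lemma~\ref{lem:stable} for $P$, she obtains her partner of some level $p$, and $p\ge1$ because she gains. Let $[u,p]$ be her switch of that level. Lemmas~\ref{lem:manip} and~\ref{lem:basic}(b) give $\mu_{Q'}=\mu^{C(u,p)}$. So $C(u,p)$ is $P$-closed, and $(u,p)$ is good. This proves Theorem~\ref{thm:embed}.
\end{proof}

It follows that the bound $n^2$ in \cite{GIM15} on the number of candidate matchings is tight up to a constant factor.

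\begin{corollary}\label{cor}
For every $E\subseteq\{1,\dots,k\}^2$ there is an almost truthful instance with $n=O(k)$ and $k^2$ different manipulation outcomes $\nu_{i,t}$, such that $\nu_{i,t}$ is $P$-stable if and only if $(i,t)\in E$.
\end{corollary}

\begin{proof}
Take sources $s_1,\dots,s_k$, further vertices $z_1,\dots,z_k$, and test arcs $(s_i,z_i)$. Let $T=k$, and let $A_t$ contain an ordinary arc $(s_i,z_i)$ exactly when $(i,t)\in E$.
\end{proof}

\section{Lower Bound for $P$-Stable Nash Equilibrium}\label{sec:lower}

In the \emph{$\forall\forall\exists$-OV problem} we are given three sets $Y_1,Y_2,Y_3$ of $N$ vectors in $\{0,1\}^d$. The question is whether for all $a\in Y_1$ and $b\in Y_2$ there is a $c\in Y_3$ with $\sum_j a_jb_jc_j=0$. The hypothesis of \cite{BC19} is that this cannot be decided in time $N^{3-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$.

A \emph{nondeterministic branching program} is an acyclic digraph with a start node and an accepting node, in which each arc may be labelled with a literal. An assignment \emph{satisfies} it if some path from the start node to the accepting node has only true labels. Its size $\sigma$ is the number of nodes and arcs. A formula over $\wedge,\vee,\neg$ becomes such a program of linear size by series and parallel composition.

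\begin{theorem}\label{thm:lower}
Fix $0<\varepsilon\le1$. Suppose that the Problem can be solved in $O(n^{3-\varepsilon})$ time on almost truthful instances. Then both of the following hold.
\begin{enumerate}
\item[(a)] The $\forall\forall\exists$-OV problem can be solved in $O((Nd)^{3-\varepsilon})$ time.
\item[(b)] Satisfiability of nondeterministic branching programs of size $\sigma$ on $N$ variables can be decided in $O(2^{(1-\varepsilon/4)N}\sigma^{O(1/\varepsilon)})$ time.
\end{enumerate}
The same implications hold for randomized algorithms with bounded error.
\end{theorem}

For part (b) we need a lemma that concerns only graphs. We use it as a tool and claim no novelty for it, but we give a full proof. A path can remember only about a third of the variables. It therefore guesses another third afresh at every reading, and a sum of squares exposes inconsistent guesses.

\begin{lemma}\label{lem:bp}
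Fix an integer $K\ge1$, and let $q$ be a power of two. A program of size $\sigma$ on $3K\log_2q$ variables can be turned, in $O(h^2)$ time, into a reachability system of size at most $h=O(\sigma^{K+4}q^{K+3})$ that has a good pair if and only if the program is satisfiable.
\end{lemma}

\begin{proof}
Let $I=\{0,\dots,q-1\}$. Reading blocks of bits as integers, write an assignment as $(t,a,b)$ with $t,a,b\in I^K$. Add an unlabelled loop at the accepting node, so that it suffices to consider walks of exactly $\sigma$ arcs.

Consider the following nondeterministic procedure with parameter $t$. It begins at the start node, with registers $(x_1,\dots,x_K)=a$ and a counter $\gamma=0$. A run is abandoned when a check fails.
\begin{enumerate}
\item For $r=1,\dots,\sigma$, do the following.
\begin{enumerate}
\item Choose an arc $e$ leaving the current node. If its label concerns a bit of $t$, check that the label is true.
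\item For $j=1,\dots,K$, perform this single step. Choose $\beta\in I$, and check that $\alpha=x_j-(r-1)\beta$ lies in $I$. If the label of $e$ concerns a bit of $a_j$ or of $b_j$, check that it is true when $a_j=\alpha$ and $b_j=\beta$. Add $\beta$ to $x_j$ and $\beta^2$ to $\gamma$.
\item Move to the head of $e$.
\end{enumerate}
\item Check that the current node is the accepting node. For $j=1,\dots,K$, choose $b_j\in I$, subtract $\sigma b_j$ from $x_j$ and $\sigma b_j^2$ from $\gamma$, and check that both stay nonnegative.
\item Check that $\gamma=0$ and $x\in I^K$, and halt with output $x$.
\end{enumerate}

We claim that a run started with $a$ can output $a$ if and only if $(t,a,b)$ satisfies the program for some $b$. Given such a $b$, follow an accepting walk and always choose $b_j$ in block $j$. Then always $\alpha=a_j$, all checks succeed, and the output is $a$.

Conversely, suppose that a run started with $a$ outputs $a$. Let $\beta_{rj}$ be its choices in step 1, and $b_j$ its choices in step 2. The registers are restored, so $\sum_r\beta_{rj}=\sigma b_j$ for every $j$. The counter ends at zero, so $\sum_{r,j}\beta_{rj}^2=\sigma\sum_jb_j^2$. Therefore
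\[
\sum_{r,j}(\beta_{rj}-b_j)^2=\sigma\sum_jb_j^2-2\sigma\sum_jb_j^2+\sigma\sum_jb_j^2=0 .
\]
Hence $\beta_{rj}=b_j$ for all $r$ and $j$, and every $\alpha$ computed in block $j$ equals $a_j$. So the run followed an accepting walk for $(t,a,b)$. This proves the claim.

Let $V$ be the set of configurations of the procedure. A configuration consists of the position in the procedure (including $r$ and $j$), the current node or arc, the registers and the counter. It does not store $t$, $a$ or any earlier choice. We have $0\le x_j<(\sigma+1)q$ and $0\le\gamma<\sigma Kq^2$, so $|V|=O(\sigma^{K+3}q^{K+2})$.

Let $A$ consist of the steps that are possible if the checks on $t$ are ignored, and $A_t$ of those that are possible with parameter $t$. Thus $T=q^K$. Each configuration has $O(\sigma+q)$ successors, and the graph is acyclic because the position always advances. The sources are the initial configurations $s_a$. The test arcs are $(s_a,z_a)$, where $z_a$ is the halting configuration with output $a$. No arc enters a source, so $(s_a,t)$ is good if and only if $z_a\in X(s_a,t)$. The lemma follows from the claim.
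\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Theorem~\ref{thm:embed}, one call to the assumed algorithm decides whether a reachability system of size $h$ has a good pair. The total time is $O(h^{3-\varepsilon})$.

(a) Take a source $s_a$ for each $a\in Y_1$, a vertex for each coordinate $j$, a vertex $z_c$ for each $c\in Y_3$, and one more vertex $g$. The arcs $(s_a,g)$ are permanent, and so are the arcs $(j,z_c)$ with $c_j=1$. For $b\in Y_2$, the set $A_b$ also contains the arcs $(s_a,j)$ with $a_j=b_j=1$. The test arcs are all the pairs $(g,z_c)$.

Now $(s_a,b)$ is good if and only if $s_a$ reaches every $z_c$ along $A_b$, that is, $\sum_ja_jb_jc_j>0$ for every $c\in Y_3$. So the answer to the $\forall\forall\exists$-OV instance is ``yes'' exactly when there is no good pair. The system has size $O(Nd)$.

(b) Let $K=\lceil36/\varepsilon\rceil$. Adding fewer than $3K$ unused variables, we may assume that $2^N=q^{3K}$ for a power of two $q$. By Lemma~\ref{lem:bp}, satisfiability can be decided in time $O(\sigma^{3(K+4)}q^{(K+3)(3-\varepsilon)})$. Finally,
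\[
q^{(K+3)(3-\varepsilon)}=2^{(1+3/K)(1-\varepsilon/3)N}\le2^{(1-\varepsilon/3+3/K)N}\le2^{(1-\varepsilon/4)N}.\qedhere
\]
\end{proof}

\section{Algorithm for Truthful Men}

We now show that the exponent $3$ is attained. In this section the men are truthful, and the women's stated lists are arbitrary.

Fix a woman $w$. Call a matching \emph{attainable} if it equals $\mu_{Q'}$ for some $Q'\in\mathcal Q_w$. Let $\hat Q\in\mathcal Q_w$ be the strategy in which $w$ states $P(w)$. The following procedure lists the candidates for a $P$-stable manipulation.

\begin{quote}
\textbf{Procedure Sweep$(w)$.} Run GS-M on $\hat Q$. Whenever all men are engaged, list the current matching $\nu$. Then let $w$ \emph{dismiss} $\nu[w]$: she rejects him, and from now on also rejects everyone below him in $P(w)$. Resume the proposals. Stop when some man has been rejected by all women.
\end{quote}

No proposal is repeated, and $w$ has a better partner in each listed matching than in the previous one. So there are at most $n^2$ proposals and at most $n$ listed matchings. For a listed $\nu$, let $D(v)$ be the set of men who prefer woman $v$ to their partners in $\nu$. These are exactly the men whom $v$ has rejected so far. She prefers $\nu[v]$ to all of them in $\hat Q(v)$, so $\nu$ is $\hat Q$-stable.

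\begin{lemma}\label{lem:sweep}
Sweep$(w)$ lists every attainable $P$-stable matching.
\end{lemma}

\begin{proof}
Let $\mu=\mu_{Q'}$ be $P$-stable, where $Q'\in\mathcal Q_w$. Then $\mu$ is $\hat Q$-stable. Indeed, a blocking pair without $w$ would $Q'$-block it, and a blocking pair with $w$ would $P$-block it, since the men are truthful.

The procedure ends with a man whom everyone has rejected. So there is a first moment at which some man $x$ is rejected by $v=\mu[x]$. Every other man who has proposed to $v$ by then prefers her to his partner in $\mu$. By stability he is below $x$ in $\hat Q(v)$. So $x$ does not lose a comparison with another proposer, whether current or dismissed.

Hence $v=w$, and $x$ is being dismissed from a listed matching $\nu$. We have $\nu[w]=\mu[w]$, and $\nu\succeq\mu$ by the choice of the moment. By Lemma~\ref{lem:basic}(a), $\nu$ is $Q'$-stable. Therefore $\mu\succeq\nu$, and $\nu=\mu$.
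\end{proof}

To recognize attainable matchings we use a form of the criterion of Kobayashi and Matsui \cite{KM10}. For a listed $\nu$, define a digraph $\Gamma$ on the women. A woman $v\ne w$ with $D(v)\neq\emptyset$ has one arc, to $\nu[x_v]$, where $x_v$ is the best man of $D(v)$ in $Q(v)$. Woman $w$ has an arc to $\nu[x]$ for every $x\in D(w)$.

\begin{lemma}\label{lem:suitor}
A listed matching $\nu$ is attainable if and only if every woman has a path to a sink of $\Gamma$.
\end{lemma}

\begin{proof}
Take any $Q'\in\mathcal Q_w$ for which $\nu$ is stable. Let $\Gamma'$ be the subgraph of $\Gamma$ in which $w$ keeps only the arc of the best man $x_w$ of $D(w)$ in $Q'(w)$, if there is one. We first show that $\nu=\mu_{Q'}$ if and only if $\Gamma'$ is acyclic.

Suppose that $\Gamma'$ has a cycle, and rematch each woman $v$ on it to $x_v$. The men who move are better off. If a man prefers a woman $v$ to his partner in the new matching, then he lies in $D(v)$, and she prefers her partner, $x_v$ or $\nu[v]$, to him. So the new matching is $Q'$-stable, and $\nu\ne\mu_{Q'}$.

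Suppose that $\mu=\mu_{Q'}$ differs from $\nu$, and let $v$ be a woman with $\mu[v]\ne\nu[v]$. Then $\mu[v]\in D(v)$. Either $x_v=\mu[v]$, or $v$ prefers $x_v$ to $\mu[v]$, and then $x_v$ prefers $\mu[x_v]$ to $v$ by stability. In both cases $\mu[x_v]\ne\nu[x_v]$. Thus the arc from $v$ leads to another woman whose two partners differ, and $\Gamma'$ has a cycle.

If $\nu$ is attainable, then some $\Gamma'$ is acyclic. It has the same sinks as $\Gamma$, so every woman reaches a sink of $\Gamma$. Conversely, suppose that every woman reaches a sink of $\Gamma$. If $D(w)=\emptyset$, take $Q'=\hat Q$. Otherwise let the arc to $\nu[x]$ begin a shortest path from $w$ to a sink, and let $w$ state $Q(\nu[w],x;w)$. In both cases $\nu$ is $Q'$-stable, and every woman reaches a sink in $\Gamma'$. As all out-degrees in $\Gamma'$ are at most one, it is acyclic.
\end{proof}

\begin{theorem}\label{thm:upper}
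If the men are truthful, then the Problem can be solved deterministically in $O(n^3)$ time.
\end{theorem}

\begin{proof}
Compute $\mu_Q$ and the rank tables of $P$ and $Q$, and run Sweep$(w)$ for every woman $w$. Answer ``No'' if some listed $\nu$ is attainable, is $P$-stable, and gives $w$ a better partner than $\mu_Q[w]$ in $P(w)$. Otherwise answer ``Yes''. This is correct by Lemma~\ref{lem:sweep}.

During a sweep we maintain $D(w)$ and, for each woman $v$, the best man of $D(v)$ in $Q(v)$ and the best in $P(v)$. This costs $O(1)$ time per rejection. Since the men are truthful, $\nu$ is $P$-stable if and only if every woman $v$ prefers $\nu[v]$ in $P(v)$ to all of $D(v)$, which can now be checked in $O(n)$ time. The graph $\Gamma$ has fewer than $2n$ arcs, so the condition of Lemma~\ref{lem:suitor} can also be checked in $O(n)$ time. Each sweep therefore takes $O(n^2)$ time, and all $n$ sweeps take $O(n^3)$.
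\end{proof}

\end{document}
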